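\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Detection of Clustering and Honest Return-Level Inference in
$r$-Largest Generalized Extreme-Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $r$-largest generalized extreme-value ($r$GEV) model when extremes
may form clusters of unknown law and the dates of the observations are not
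used. The $n$ blocks are independent and follow the exact Poisson cluster limit
law, and $r\ge2$ is fixed or tends to infinity at most polynomially in $n$. Put
$L=\log(r\sqrt n)$. Clustering becomes uniformly detectable exactly when the
mean of the cluster size, truncated at $r$, exceeds one by an amount of order
$(nL)^{-1/2}$. We find the limiting maximin power and attain it with a rank
test. For shape $k<1/2$, where $k=-\gamma$, we then consider lower confidence
bounds for a return level that are asymptotically valid uniformly over all
cluster laws. Their best accuracy in the absence of clustering is obtained by
replacing the $r$GEV variance $v_r$ with $v_r+c^2/L$, for an explicit $c$.
Uniformly valid intervals can be as short as the $r$GEV Wald interval, in the
absence of clustering, if and only if $v_r\log n\to\infty$. For heavy tails
this means $r=o\{\log n\,(\log\log n)^2\}$. In particular, for fixed $r$ a
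preliminary test gives uniformly valid inference with no asymptotic loss when
there is no clustering. In contrast, near a cluster law with at most three
points per cluster, the rate $n^{-1/2}$ of the block-maximum method cannot be
improved even if $r=\infty$.
\end{abstract}

\noindent{\bf Keywords}: Detection boundary; extremal index; honest confidence
interval; post-selection inference; $r$ largest order statistics; return level.

\section{Introduction}

The $r$-largest method estimates the distribution of the block maximum from the
$r$ highest values of each block \citep{Weissman1978,Smith1986,Tawn1988a}. For
fixed $r$ and shape $k<1/2$, \citet{Park2026} proved that the maximum
likelihood estimator in the exact $r$GEV model is asymptotically normal and
efficient. The asymptotic variance $v_r/n$ of a return-level estimate decreases
with $r$, and $v_r\to0$ as $r\to\infty$.

This gain rests on the assumption that the large values come from separate
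events. For a mixing time series they may instead form clusters, and the limit
law of the order statistics then involves an infinite-dimensional cluster
distribution \citep{Welsch1972,Mori1977,Hsing1987,Hsing1988}. The block maximum
is still GEV, but the $r$GEV likelihood is wrong. For $r=2$ and Fr\'echet
margins, \citet{BucherHaufs2026} showed that its maximizer is in general
inconsistent, and corrected it with an auxiliary estimator of a cluster
parameter. Estimators of the cluster size distribution that use the time order
of the series are studied by \citet{Robert2009} and
\citet{BucherJennessen2022}.

In practice $r$ is often chosen by goodness-of-fit tests applied to the order
statistics themselves \citep{Bader2017}; see \citet{BelzileDavison2026} for the
related choice of block length. \citet{Park2026} suggest that such tests can
also check the absence of clustering, and they leave growing $r$, data-driven
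$r$ and serial dependence open. These problems share one question: how much of
the precision promised by the $r$GEV model can be justified from the order
statistics alone? A check protects a confidence interval only if it detects
every departure that is large enough to bias the interval. Preliminary tests in
regular models typically fail in this respect \citep{LeebPotscher2005}.

We answer the question for independent blocks with the exact cluster limit law,
when $r\ge2$ is fixed or grows at most polynomially in $n$. Let
$L=\log(r\sqrt n)$. Suppose that the mean of the cluster size, truncated at
$r$, is at least $1+h/\sqrt{nL}$. Then the best power that a level-$\alpha$
test can guarantee tends to $\Phi(h-q_\alpha)$, where
$q_\alpha=\Phi^{-1}(1-\alpha)$, and a rank test attains it
(Theorem~\ref{thm:detect}).

Next, call a confidence bound \emph{honest} if it is asymptotically valid
uniformly over all cluster laws and over a compact parameter set in $k<1/2$. In
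the absence of clustering, the best honest lower bound for the return level
with exceedance probability $p$ behaves like a Wald bound with variance
\begin{equation}
\omega_n^2=\frac1n\Bigl\{v_r+\frac{c^2}{\log(r\sqrt n)}\Bigr\},
\qquad c=\sigma\{-\log(1-p)\}^k
\label{eq:omega}
\end{equation}
(Theorem~\ref{thm:honest}). Honest intervals can have the $r$GEV length if and
only if $r$ is of smaller order than an explicit polylogarithmic function of
$n$ (Corollary~\ref{cor:threshold}). For fixed $r$, a test can choose between
$r$ order statistics and the maximum while preserving uniform asymptotic
normality (Corollary~\ref{cor:fixed}). When clustering is actually present,
even $r=\infty$ need not improve the rate $n^{-1/2}$
(Theorem~\ref{thm:saturation}).

The logarithm has a simple source. On the scale where $t$ is the expected
number of exceedances per block, every doubling of $t$ between $n^{-1/2}$ and
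$r$ carries the same information about clustering. The lower bounds use
clusters that grow as a Yule process, for which the likelihood is explicit. The
main difficulty in the upper bounds is uniformity over cluster laws, which need
have no density and no moments. We handle it by writing the test statistic as a
nonnegative count of pairs within clusters plus a noise term that is controlled
for every configuration of clusters.

Section~\ref{sec:model} describes the model, Section~\ref{sec:detect} treats
detection, Sections~\ref{sec:honest} and~\ref{sec:saturation} treat return
levels, and Section~\ref{sec:discussion} discusses the results. The longer
proofs are in the appendix.

\section{Model and preliminary results}
\label{sec:model}

\subsection{The $r$GEV model with clusters}

Let $\theta=(\mu,\sigma,k)$ with $\sigma>0$, and put
\[
x_\theta(t)=\mu+\sigma\int_t^1v^{k-1}\,dv,\qquad t>0.
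\]
If $T_\theta$ is the inverse of $x_\theta$, then $\exp(-T_\theta)$ is the GEV
distribution function, with heavy tails for $k<0$. Fix $0<p<1$ and put
$y=-\log(1-p)$. The return level is $z(\theta)=x_\theta(y)$, and
$c=\sigma y^k=-yx_\theta'(y)$. For $a>0$ let
$\theta[a]=(x_\theta(a),\sigma a^k,k)$, so that $x_{\theta[a]}(u)=x_\theta(au)$.

A \emph{cluster law} $Q$ is the law of any random sequence
$1=W_1\le W_2\le\cdots\le\infty$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate
Poisson process and let $(W_{lj})_{j\ge1}$, $l\ge1$, be independent draws from
$Q$. The $l$th cluster consists of the finite points $\Gamma_lW_{lj}$. We call
$j$ the \emph{index} of such a point, and we call the point a \emph{leader} if
$j=1$ and a \emph{follower} otherwise. If $T_1\le\cdots\le T_r$ are the $r$
smallest points of all clusters, one block is
\[
(X^{(1)},\ldots,X^{(r)})=(x_\theta(T_1),\ldots,x_\theta(T_r)).
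\]
This is the form of the limit for mixing stationary series
\citep{Mori1977,Hsing1987}. We observe $n$ independent blocks, with joint law
$P_{\theta,Q}$. Cluster memberships are not observed. For every $Q$, the
maximum $X^{(1)}$ is GEV with parameter $\theta$. The law $Q_0$ under which
$W_2=\infty$ gives the $r$GEV model.

In one block, the points of index $j$ form a Poisson process of constant rate
$\pi_j=\E(1/W_j)$. This is also the probability that the size $C$ of a cluster
of exceedances of a fixed level is at least $j$, and $1/\sum_j\pi_j$ is the
extremal index. Put
\[
\eps_m(Q)=\sum_{j=2}^m\pi_j=\E\min(C,m)-1,\qquad
\delta_m(Q)=\sum_{j=2}^m(j-1)\pi_j\ \ge\ \eps_m(Q).
\]
Points of index above $r$ are never observed, so we measure clustering by
$\eps_r$.

Except in Section~\ref{sec:saturation} and Appendix~\ref{app:saturation}, we
assume that $n\to\infty$ and
\begin{equation}
r\ge2\text{ is constant},\qquad\text{or}\qquad
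r\to\infty\ \text{ with }\ \log r=O(\log n).
\tag{R}\label{eq:R}
\end{equation}
We write $L=\log(r\sqrt n)\asymp\log n$ and $\tau=(nL)^{-1/2}$. We refer to
$t=T_\theta(x)$ as time; it is unrelated to calendar time. The $\sigma$-field
$\F_t$ is generated by the clusters of each block whose leaders lie in $(0,t]$,
together with any independent auxiliary variables used in a proof.

\subsection{Information in the absence of clustering}

As a function of $t=T_\theta(x)$, the gradient
$D_\theta=\nabla_\theta\log T_\theta(x)$ is \citep[Lemma~2.6]{Park2026}
\begin{equation}
D_\theta(t)=\Bigl(\frac{t^{-k}}\sigma,\ -\frac{\log t}\sigma\int_0^1t^{-vk}dv,\
-\log^2t\int_0^1(1-v)t^{-vk}dv\Bigr)^T.
\label{eq:D}
\end{equation}
The gradient of the logarithm of the intensity $\sigma^{-1}T_\theta^{1-k}$ is
\[
g_\theta(t)=\{tD_\theta(t)\}'=(1-k)D_\theta(t)-(0,\sigma^{-1},\log t)^T.
\]
The $r$GEV score is the martingale integral
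$\sum_{j\le r}g_\theta(T_j)-\int_0^{T_r}g_\theta$. Hence, for $k<1/2$, the
information is $I_r(\theta)=\int_0^\infty g_\theta g_\theta^T\,P(\Gamma_r\ge t)\,dt$.
We put $v_r=\nabla z^TI_r^{-1}\nabla z$.

For growing $r$ it is convenient to standardize at time $r$. For
$\Delta\in\R^3$, define $\theta^\Delta$ by
\[
x_{\theta^\Delta}(ru)=x_\theta(r)+\sigma r^k\,x_{(0,1,k)+\Delta}(u).
\]
Write $g=g_{(0,1,k)}$ and $\psi_r(u)=P(\Gamma_r\ge ru)$. The information for
$\Delta$ is $rJ_r$, where $J_r=\int_0^\infty gg^T\psi_r\,du$. We have
\begin{equation}
\|g(u)\|\le CG(u),\qquad G(u)=(1+u^{-k})(1+|\log u|)^2,\qquad
\psi_r(u)\le Ce^{-u/2},
\label{eq:G}
\end{equation}
where, from now on, $C$ denotes a constant that does not depend on $n$ or $r$.
Thus $J_r$ tends to the positive definite matrix $\int_0^1gg^T$ as $r\to\infty$.

Let $d=(1,\int_u^1v^{k-1}dv,\int_u^1v^{k-1}\log v\,dv)^T$ at $u=y/r$. Changing
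$k$ by $\Delta_3$ multiplies these integrands by $1+o(1)$ if
$\|\Delta\|\log(2r)\to0$. In that case
\begin{equation}
z(\theta^\Delta)-z(\theta)=\sigma r^k\{d^T\Delta+o(\|d\|\,\|\Delta\|)\},
\qquad v_r=\sigma^2r^{2k-1}d^TJ_r^{-1}d.
\label{eq:delta}
\end{equation}
Evaluating $\|d\|$ gives, as $r\to\infty$,
\begin{equation}
v_r\asymp
\begin{cases}
r^{-1}\log^2r,&k<0,\\
r^{-1}\log^4r,&k=0,\\
r^{2k-1},&0<k<1/2.
\end{cases}
\label{eq:vr}
\end{equation}
If $\|\Delta\|=O\{(nr)^{-1/2}\}$, then $\theta^\Delta\to\theta$. For the location
this follows from \eqref{eq:delta} with $y=1$, and the scale is
$\sigma(1+\Delta_2)r^{-\Delta_3}$.

\subsection{Yule clusters}

For $0<\beta<1$, let $Q^\beta$ be the cluster law under which the variables
$\log(W_{j+1}/W_j)$ are independent and exponential with rates $j\beta$, and put
$Q^0=Q_0$. A cluster with $j$ members at time $t$ then gains a member at rate
$j\beta/t$, as in the model of \citet{Yule1925} and \citet{Simon1955}. Summing
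over clusters, the counting process $N$ of one block has intensity
\begin{equation}
1+\beta N(t-)/t,
\label{eq:yule}
\end{equation}
which does not involve cluster memberships. The density of a block is therefore
the $r$GEV density multiplied by
\[
\prod_{j=1}^r\Bigl\{1+\frac{\beta(j-1)}{T_j}\Bigr\}\Bigl(\frac{T_j}{T_r}\Bigr)^\beta .
\]
Here $\pi_2=\beta/(1+\beta)$, and the extremal index is $1-\beta$. For $r=2$ and
Fr\'echet margins this is the power family in
\citet[Example~2.4 and Remark~3.5]{BucherHaufs2026}.

\section{Detection of clustering}
\label{sec:detect}

Pool the $nr$ observations and arrange them in decreasing order. Ties occur
only within a block, so the block $B_b$ of the $b$th value is well defined. Let
$N_{i,b}=\#\{a<b:B_a=i\}$. Call block $i$ \emph{open} at step $b$ if
$N_{i,b}<r$, and let $\bar N_b$ be the average of $N_{i,b}$ over the open
blocks. Put
\[
s=\min\{r,\lceil e^{\sqrt{\log n}}\rceil\},\qquad
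b_0=\lceil s^2\sqrt n\rceil,\qquad b_1=\lfloor nr/\log^2n\rfloor,
\]
so that $\log(b_1/b_0)\sim L$, and define
\begin{equation}
\widehat\delta=\frac1L\sum_{b=1}^{b_1}\frac{N_{B_b,b}-\bar N_b}{\max(b,b_0)}.
\label{eq:stat}
\end{equation}
If $r>\log n$ and some block supplies $r$ of the first $b_1$ values, we set
$\widehat\delta=\infty$ instead.

The statistic is large when new values tend to fall in blocks that already
contain larger ones. It depends only on ranks. Its law is therefore free of
$\theta$, and is unchanged if $x_\theta$ is replaced by any strictly decreasing
function.

\begin{lemma}[The rank statistic under arbitrary clustering]
\label{lem:stat}
Assume \eqref{eq:R}, and let $Q=Q_n$ be any sequence of cluster laws.
\begin{enumerate}[label=(\roman*)]
\item If $\eps_r>n^{-1/3}$, then $\widehat\delta/\tau\to\infty$ in probability.
\item If $\eps_r\le n^{-1/3}$, there are variables $\zeta_n\wto N(0,1)$ such that
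\[
\widehat\delta\ge\{1+o_p(1)\}\delta_s+\tau\{\zeta_n+o_p(1)\},
\]
with equality under $Q_0$. With probability tending to one, $\widehat\delta$ and
$\zeta_n$ agree with $\F_{t_1}$-measurable variables, where $t_1=2b_1/n=o(r)$.
\item If $\eps_r\le n^{-1/3}$ and $\liminf(\eps_r-\eps_s)/\tau>0$, then
$\widehat\delta/\tau\to\infty$ in probability.
\end{enumerate}
\end{lemma}

In the next lemma, Yule clustering is combined with a change of $\theta$ that
removes its effect on the mean number of exceedances.

\begin{lemma}[Local asymptotic normality]
\label{lem:lan}
Assume \eqref{eq:R} and fix $\theta_0$. Let $\beta_n\ge0$ and $\Delta_n\in\R^3$
satisfy
\[
nr\,\Delta_n^TJ_r\Delta_n+nL\beta_n^2\to1.
\]
Here either $k_0<1/2$, or $\Delta_n=0$ and the first term is omitted. For
$h\ge0$ let $\theta_{n,h}=\theta_0^{h\Delta_n}[1/(1-h\beta_n)]$, and let
$P_{n,h}$ be the law of the data under $(\theta_{n,h},Q^{h\beta_n})$. Then
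$\theta_{n,h}\to\theta_0$ and, under $P_{n,0}$,
\[
\log\frac{dP_{n,h}}{dP_{n,0}}=hZ_n-\frac{h^2}2+o_p(1),\qquad Z_n\wto N(0,1),
\]
where $Z_n$ does not depend on $h$.
\end{lemma}

By Le Cam's lemmas and the Neyman--Pearson lemma
\citep[Chapters~6 and~15]{vdV1998}, the laws $P_{n,h}$ are mutually contiguous.
Moreover, a test of asymptotic level $\alpha$ between $P_{n,0}$ and $P_{n,h}$,
in either direction, has asymptotic power at most $\Phi(h-q_\alpha)$.

\begin{theorem}[Sharp detection boundary]
\label{thm:detect}
Assume \eqref{eq:R}. Let $\Theta_0$ be a parameter set with an interior point
$\theta_0$, and let $0<\alpha<1$ and $h>0$. Every sequence of tests $\phi_n$
with $\limsup_n\E_{\theta_0,Q_0}\phi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\theta\in\Theta_0}\
\inf_{Q:\ \eps_r(Q)\ge h/\sqrt{nL}}\E_{\theta,Q}\phi_n\ \le\ \Phi(h-q_\alpha).
\]
The test $\ind(\widehat\delta>q_\alpha\tau)$ has asymptotic level $\alpha$ for
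every $\theta$, and for this test the infimum converges to $\Phi(h-q_\alpha)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lan} with $\Delta_n=0$ and $\beta_n=\tau$. For $h'>h$ and
large $n$ we have $\theta_{n,h'}\in\Theta_0$ and
$\eps_r(Q^{h'\tau})\ge h'\tau/(1+h'\tau)\ge h\tau$. The upper limit is thus at
most $\Phi(h'-q_\alpha)$. Now let $h'\downarrow h$.

The level of the rank test follows from Lemma~\ref{lem:stat}(ii). Take any $Q_n$
with $\eps_r\ge h\tau$. Along subsequences, either part (i) or part (iii) of that
lemma applies and the power tends to one, or part (ii) applies with
$\delta_s\ge\eps_s\ge h\tau-o(\tau)$. In the last case the power is at least
$\Phi(h-q_\alpha)-o(1)$.
\end{proof}

\begin{remark}
For fixed $r$, the probability that followers alter a block is at most
$r\eps_r$. Sums over blocks of a bounded function, divided by $\sqrt n$,
therefore change by only $o_p(1)$ when $\eps_r=O(\tau)$. This applies, for
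example, to the empirical process of the Rosenblatt transform at the true
parameter. Such sums do not reach the boundary in Theorem~\ref{thm:detect}.
\end{remark}

\section{Honest inference for return levels}
\label{sec:honest}

Let $\Theta_0$ now be a compact subset of $\{\sigma>0,\ k<1/2\}$, and let
$0<\alpha<1/2$. In the terminology of \citet{Li1989}, a lower confidence bound
$\ell_n$ is \emph{honest} at level $1-\alpha$ if
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0}\ \sup_Q
P_{\theta,Q}\{\ell_n>z(\theta)\}\le\alpha,
\]
where $Q$ ranges over all cluster laws. Honest upper bounds and intervals are
defined in the same way.

We use an estimator based on finitely many pooled quantiles, whose behavior
under weak clustering is easy to control. Let $m\in\{1,s\}$ and keep the $m$
largest values of each block. Fix an integer $K\ge2$ and put $u_l=l2^{-K}$. If
$m$ is constant, let $1\le l\le K2^K$ and $\psi=\psi_m$. If $m\to\infty$, let
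$1\le l<2^K$ and $\psi=\ind_{(0,1)}$.

Run through the pooled values in decreasing order. At each value add $1/Y$,
where $Y$ is the number of blocks with fewer than $m$ earlier values. The
running sum is the Nelson--Aalen estimator. Let $\widehat x_l$ be the value at
which it first reaches $mu_l$. Solve $x_\vartheta(u_l)=\widehat x_l$,
$l=1,2,3$, for $\vartheta$, in the manner of \citet{Pickands1975}. From this
solution take one Gauss--Newton step for the criterion
\begin{equation}
\sum_l\frac{\{T_\vartheta(\widehat x_l)-T_\vartheta(\widehat x_{l-1})-2^{-K}\}^2}{V_l},
\qquad V_l=\int_{u_{l-1}}^{u_l}\frac{du}{\psi(u)},
\label{eq:gls}
\end{equation}
where $T_\vartheta(\widehat x_0)$ is read as $0$. Call the result
$\widehat\vartheta$. Put $\widehat\theta_m=\widehat\vartheta[1/m]$,
$\widehat z_m=z(\widehat\theta_m)$ and $\widehat c_m=c(\widehat\theta_m)$. If a
step is undefined, assign arbitrary values. Let
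\[
J^K=\sum_lV_l^{-1}\Bigl(\int_{u_{l-1}}^{u_l}g\Bigr)\Bigl(\int_{u_{l-1}}^{u_l}g\Bigr)^T,
\]
and let $v_m^K$ and $I_m^K$ be obtained from $v_m$ and $I_m$ by replacing $J_m$
with $J^K$. Their values at $\widehat\theta_m$ are denoted by $\widehat v_m$ and
$\widehat I_m$.

\begin{lemma}[The estimator under weak clustering]
\label{lem:est}
Assume \eqref{eq:R}, fix $K$, and let $\theta=\theta_n\in\Theta_0$ and $Q=Q_n$
satisfy $\delta_m=o(n^{-1/2})$. For $m=1$ this is no restriction on $Q$.
\begin{enumerate}[label=(\roman*)]
\item $\widehat v_m/v_m^K\to1$ and $\widehat c_m/c\to1$ in probability, and
\[
\xi_n=\sqrt{n/v_m^K}\,\bigl\{\widehat z_m-x_\theta\bigl(y/(1+\eps_m)\bigr)\bigr\}
\wto N(0,1).
\]
If $m$ is constant, $\sqrt n\,\widehat I_m^{1/2}(\widehat\theta_m-\theta)$ is
asymptotically standard normal in $\R^3$.
\item These limits also hold conditionally on any events $A_n\in\F_{t_n}$ with
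$t_n=o(m)$ and $\liminf P(A_n)>0$.
\item $\lim_{K\to\infty}\limsup_n\sup_{\Theta_0}|v_m^K/v_m-1|=0$. If $m$ is
constant, $I_m^K\to I_m$ uniformly on $\Theta_0$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

If $\widehat\delta\le K\tau$, define the confidence bounds
\begin{equation}
z^-=\widehat z_s-\widehat c_s\widehat\delta
-q_\alpha\sqrt{\frac{\widehat v_s+\widehat c_s^{\,2}/L}n},\qquad
z^+=\widehat z_s+q_\alpha\sqrt{\frac{\widehat v_s}n}.
\label{eq:bounds}
\end{equation}
Otherwise use the block maxima, and put $z^\pm=\widehat z_1\pm K\sqrt{\widehat v_1/n}$.

\begin{theorem}[Efficiency bound for honest inference]
\label{thm:honest}
Assume \eqref{eq:R}. Let $\theta_0$ be an interior point of $\Theta_0$, and let
$\omega_n$ be given by \eqref{eq:omega} at $\theta_0$.
\begin{enumerate}[label=(\roman*)]
\item Every honest lower bound $\ell_n$ of level $1-\alpha$ satisfies, for all
$h\ge0$,
\[
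\limsup_{n\to\infty}P_{\theta_0,Q_0}\{\ell_n>z(\theta_0)-h\omega_n\}
\le\Phi(h-q_\alpha).
\]
\item If $K=K_n\to\infty$ sufficiently slowly, then $z^-$ and $z^+$ are honest
at level $1-\alpha$, and $\{z^--z(\theta_0)\}/\omega_n\wto N(-q_\alpha,1)$ under
$P_{\theta_0,Q_0}$. Thus $z^-$ attains the bound in (i) for every $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In Lemma~\ref{lem:lan} take
\[
\Delta_n=-\frac{\sigma_0r^{k_0}}{nr\,\omega_n}J_r^{-1}d,\qquad
\beta_n=\frac c{nL\,\omega_n}.
\]
Then $nr\Delta_n^TJ_r\Delta_n+nL\beta_n^2=(v_r+c^2/L)/(n\omega_n^2)=1$. By
\eqref{eq:delta},
\begin{equation}
z(\theta_{n,h})=z(\theta_0)-\frac{hv_r}{n\omega_n}-hc\beta_n+o(\omega_n)
=z(\theta_0)-\{h+o(1)\}\omega_n.
\label{eq:path}
\end{equation}
For $h'>h$, honesty shows that the event in (i) has $P_{n,h'}$-probability at
most $\alpha+o(1)$. Its $P_{n,0}$-probability is therefore at most
$\Phi(h'-q_\alpha)+o(1)$. Let $h'\downarrow h$.

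(ii) First fix $K$, and take any sequences $\theta_n\in\Theta_0$ and $Q_n$. By
Lemma~\ref{lem:est} with $m=1$, each block-maximum bound fails with probability
$\Phi(-K)+o(1)$. Pass to subsequences. If $\eps_r>n^{-1/3}$ or
$\delta_s/\tau\to\infty$, Lemma~\ref{lem:stat} shows that these bounds are used
with probability tending to one.

It remains to treat $\eps_r\le n^{-1/3}$ and
$\delta_s=O(\tau)=o(n^{-1/2})$. Lemma~\ref{lem:est} then applies with $m=s$.
Since $x_\theta(y/(1+\eps_s))\ge z(\theta)$, the upper bound in
\eqref{eq:bounds} fails with probability at most $\alpha+o(1)$. Also
$x_\theta(y/(1+\eps_s))=z(\theta)+c\eps_s+o(\tau)$ and $\eps_s\le\delta_s$, so
Lemma~\ref{lem:stat}(ii) gives
\begin{equation}
\widehat z_s-\widehat c_s\widehat\delta-z(\theta)
\le\sqrt{v_s^K/n}\;\xi_n-c\tau\zeta_n+o_p(\tau),
\label{eq:main}
\end{equation}
with equality under $Q_0$.

If $s=r$, then $t_1=o(s)$, and Lemma~\ref{lem:est}(ii) shows that $\xi_n$ and
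$\zeta_n$ are asymptotically independent. If $s<r$, then $s\ge e^{\sqrt{\log n}}$,
and $v_s^K$ and $v_r$ are both $o(1/L)$, uniformly on $\Theta_0$, by
\eqref{eq:delta}. In both cases the right side of \eqref{eq:main}, divided by
$\{(v_s^K+c^2/L)/n\}^{1/2}$, tends to $N(0,1)$. Hence each of $z^\pm$ has
asymptotic error probability at most $\alpha+\Phi(-K)$, uniformly in
$(\theta,Q)$.

Under $Q_0$, the bounds \eqref{eq:bounds} are used with probability tending to
$\Phi(K)$. By Lemma~\ref{lem:est}(iii), the ratio
$(v_s^K+c^2/L)/(v_r+c^2/L)$ tends to one, uniformly on $\Theta_0$, as
$n\to\infty$ and then $K\to\infty$. A diagonal choice of $K_n$ completes the
proof.
\end{proof}

The $r$GEV Wald interval has length $2q_{\alpha/2}\sqrt{v_r/n}$. The next result
says when this length can be justified.

\begin{corollary}[Critical number of order statistics]
\label{cor:threshold}
Under the assumptions of Theorem~\ref{thm:honest}, the following are equivalent.
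\begin{enumerate}[label=(\alph*)]
\item There is an honest interval of level $1-\alpha$ whose length under
$P_{\theta_0,Q_0}$ is at most $\{2q_{\alpha/2}+o_p(1)\}\sqrt{v_r/n}$.
\item $v_r(\theta_0)\log n\to\infty$.
\item $r=o(r_n^*)$, where
\[
r_n^*=
\begin{cases}
\log n\,(\log\log n)^2,&k_0<0,\\
\log n\,(\log\log n)^4,&k_0=0,\\
(\log n)^{1/(1-2k_0)},&0<k_0<1/2.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The equivalence of (b) and (c) follows from \eqref{eq:vr}. Under (b), we have
$s=r$ eventually and $\tau=o(\sqrt{v_r/n})$. The interval $[z^-,z^+]$, with
$\alpha/2$ in place of $\alpha$, then satisfies (a).

Suppose that (a) holds and (b) fails. Along a subsequence, the length is at most
$2a\omega_n$ with probability tending to one, for some $a<q_{\alpha/2}$. Take
$a<a'<q_{\alpha/2}$ and $h_i=2a'i$, $i=0,\ldots,M$, on the path
\eqref{eq:path}. An interval of that length eventually contains at most one of
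the values $z(\theta_{n,h_i})$. By contiguity and Lemma~\ref{lem:lan}, the sum of
the $M+1$ coverage probabilities is at most
\[
\E_{n,0}\max_i\frac{dP_{n,h_i}}{dP_{n,0}}+o(1)
\longrightarrow\int\max_i\Phi'(x-h_i)\,dx=1+M\{2\Phi(a')-1\}.
\]
For large $M$ this is less than $(M+1)(1-\alpha)$, which contradicts honesty.
\end{proof}

For fixed $r$, neither the correction term nor the enlarged critical value for
the block maxima is needed.

\begin{corollary}[Uniform validity after selection]
\label{cor:fixed}
Let $r\ge2$ be fixed. Put $\widehat r=r$ if $\widehat\delta\le K\tau$, and
$\widehat r=1$ otherwise. If $K=K_n\to\infty$ sufficiently slowly, then
$\sqrt n\,\widehat I_{\widehat r}^{1/2}(\widehat\theta_{\widehat r}-\theta)$
converges to the standard normal law on $\R^3$, uniformly over $\theta\in\Theta_0$
and all cluster laws. Under $Q_0$, we have $P(\widehat r=r)\to1$ and
\[
\sqrt n(\widehat\theta_{\widehat r}-\theta)\wto N_3\{0,I_r(\theta)^{-1}\},
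\]
which is the limit law of the maximum likelihood estimator
\citep[Theorem~4.4]{Park2026}.
\end{corollary}

\begin{proof}
Fix $K$ and use the subsequences from the proof of Theorem~\ref{thm:honest}(ii).
Either $P(\widehat r=1)\to1$, or Lemma~\ref{lem:est} applies with both $m=1$ and
$m=r$. In the second case $\widehat r$ agrees with an $\F_{t_1}$-measurable
variable with probability tending to one, and $t_1\to0$.
Lemma~\ref{lem:est}(ii) then gives the normal limit conditionally on each value
of $\widehat r$ that has positive limiting probability. Lemma~\ref{lem:est}(iii)
and a diagonal argument finish the proof.
\end{proof}

\section{The rate in the presence of clustering}
\label{sec:saturation}

Without clustering, honest inference can gain a factor of order $\sqrt{\log n}$
over the block maximum. No such gain is possible for all cluster laws. Here
$r=\infty$ means that every point of every block is observed.

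\begin{theorem}[Saturation]
\label{thm:saturation}
For every $\theta_0$ there is a path $(\theta_\eta,Q_\eta^*)$, $0\le\eta\le1/2$,
starting at $\theta_0$ and with at most three points in each cluster, such that
$dz(\theta_\eta)/d\eta>0$ and
\[
d_{\rm TV}(P_{\theta_\eta,Q_\eta^*},P_{\theta_0,Q_0^*})\le4\eta\sqrt n
\qquad\text{for all }n\ge1\text{ and }1\le r\le\infty.
\]
Consequently there is $a>0$, not depending on $n$ or $r$, such that every
estimator $\widetilde z$ satisfies
\[
\sup_{\eta\le1/(8\sqrt n)}P_{\theta_\eta,Q_\eta^*}
\bigl\{|\widetilde z-z(\theta_\eta)|\ge a/\sqrt n\bigr\}\ge\frac14.
\]
\end{theorem}

The path, constructed in Appendix~\ref{app:saturation}, changes the extremal
index but preserves the means and covariances of all exceedance counts. For
$k_0<1/2$, the estimator $\widehat z_1$ attains the rate $n^{-1/2}$ uniformly in
$Q$. This is therefore the minimax rate for every $r$.

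\section{Discussion}
\label{sec:discussion}

\subsection{Relation to earlier theory}

Several ingredients are classical. Rates of the form $\sqrt{n\log n}$, caused by
logarithmically divergent information, occur for endpoint parameters
\citep{Smith1985} and in the score test of independence for bivariate maxima
\citep{Tawn1988b}. Optimal tests of a stationary Poisson process against cluster
alternatives were studied by \citet{Davies1977}. The statistic \eqref{eq:stat} is
a partial-likelihood score for \eqref{eq:yule}, in the sense of
\citet{ABGK1993}, and its weights resemble those of the several-sample
Anderson--Darling test \citep{ScholzStephens1987}. The information that remains
in dependent data after labels are removed is also the subject of the broken
sample problem \citep{BaiHsing2005,Jiao2025}.

The contribution here is that a single explicit family is least favorable among
all cluster laws, for fixed and growing $r$. This yields the exact variance
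\eqref{eq:omega}. It also explains why Corollary~\ref{cor:fixed} escapes the
usual failure of preliminary tests. Clustering is detected at the scale
$(n\log n)^{-1/2}$, whereas for fixed $r$ it causes a noticeable bias only at
the scale $n^{-1/2}$. The two scales meet when $r\asymp r_n^*$.

\subsection{Scope and extensions}

The lower bounds concern procedures that use only the sizes of the observations
and their blocks, as the $r$GEV likelihood and its goodness-of-fit tests do.
They do not restrict methods that decluster by date. The upper bounds use the
exact limit model, in which the cluster law is the same at all levels.
Finite-block bias and dependence between blocks are not covered.

The estimator in Section~\ref{sec:honest} is not the maximum likelihood
estimator, and we make no uniformity claim for the latter. The cutoffs $b_0$ and
$b_1$ and the sequence $K_n$ serve the asymptotic proofs and are not tuned for
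small samples. When $v_r\log n$ stays bounded, we obtain the exact constant for
lower bounds, but only the order $\omega_n$ for the length of two-sided
intervals.

\section{Conclusion}

In the exact cluster model with independent blocks, and for $r$ at most
polynomial in $n$, the undated order statistics carry information
$n\log(r\sqrt n)$ about the weak clustering that is hardest to detect. For
$k<1/2$ this is enough to justify the $r$GEV precision for return levels exactly
when $r=o(r_n^*)$, which includes every fixed $r$. Beyond that range, the
precision of honest inference is limited by uncertainty about clustering.

\appendix
\section*{Appendix}

We use the martingale central limit theorem \citep[Corollary~3.1]{HallHeyde1980},
and Rebolledo's theorem, Lenglart's inequality and the likelihood formula for
counting processes \citep[Sections~II.5 and~II.7]{ABGK1993}. We also use the
Mecke formula \citep[Theorem~4.1]{LastPenrose2017}, by which the other clusters
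of a block, seen from a given cluster, form an independent copy of the block.

\section{The rank statistic}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Delete all points of index above $r$. Put $w_b=n/\max(b,b_0)$,
$S=nL\widehat\delta$ and $\nu=\sqrt{nL}$. Then
\[
\widehat\delta/\tau=S/\nu,\qquad \sum_{b\le b_1}w_b^2(b-1)/n\sim\nu^2.
\]
By passing to subsequences we may assume that $r$ is \emph{small}
($r\le\log n$) for all $n$, or \emph{large} ($r>\log n$) for all $n$. For small
$r$ we rank the observed points by time. For large $r$ we rank all points,
observed or not. Ties are ordered by index. Let $j_b$ be the index of the $b$th
ranked point, and put
\[
A=\sum_{b\le b_1}w_b(j_b-1).
\]
Steps 1 and 2 bound $A$ from below. Steps 3 and 4 compare $S$ with $A$.

\emph{Step 1: counting followers.}
Let $t_*=b_1/(3n)$. For large $r$, call every follower in $(0,t_*]$
\emph{clean}. For small $r$, call it clean only if no other cluster of its block
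has started before it. At time $t$ this has probability $e^{-t}$, and
$t_*\to0$ for small $r$. Every clean follower is ranked.

Let $a_j\ge0$, and let $f\ge0$ be bounded on $(0,t_*]$. Let $Z$ be the sum of
$a_jf(t)$ over the clean followers, where $j$ is the index and $t$ the time.
Then
\begin{equation}
\E Z=\{1+o(1)\}\,n\sum_ja_j\pi_j\int_0^{t_*}f,\qquad
\Var Z\le\|f\|_\infty\Bigl(\sum_ja_j\Bigr)\E Z.
\label{eq:Z}
\end{equation}
Indeed, one cluster contributes at most $\|f\|_\infty\sum_ja_j$. For large $r$,
$Z$ is a Poisson sum over clusters. For small $r$, it is a sum over independent
blocks, in each of which at most one cluster contributes.

Suppose that $\eps_r>n^{-1/3}$. By \eqref{eq:Z} and $b_1\eps_r/r\to\infty$, with
probability tending to one there are at least $b_1\eps_r/4$ clean followers and
fewer than $b_1/2$ leaders in $(0,t_*]$. On this event, either at least half of
the first $b_1$ points are followers, or these points include all clean
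followers. Since $w_b\ge n/b_1$,
\begin{equation}
P(A\ge n^{2/3}/4)\to1\qquad\text{if }\eps_r>n^{-1/3}.
\label{eq:Abig}
\end{equation}

\emph{Step 2: the drift when $\eps_r\le n^{-1/3}$.}
Cover $\mathcal T=[b_0/(2n),t_1]$ by $O(\log n)$ intervals $[t/2,t]$ with
$t=2^{-i}t_1$. If $H$ is nonnegative and nondecreasing and
$\E H(t)\le nt\,e(t)$, then
\begin{equation}
\E\sup_{t\in\mathcal T}\frac{H(t)}{nt}\le2\sum_ie(2^{-i}t_1).
\label{eq:dyadic}
\end{equation}
For the number of followers, $e(t)=\eps_r$. For small $r$ we also apply this to
the leaders that are not first in their block, with $e(t)=t$ and $t_1\to0$. Both
counts are $o_p(nt)$ uniformly on $\mathcal T$. By the strong law for the pooled
Poisson process of leaders, the number of ranked points up to time $t$ is
therefore
\begin{equation}
nt\{1+o_p(1)\}\quad\text{uniformly on }\mathcal T.
\label{eq:ranks}
\end{equation}
In particular, the first $b_1$ points precede $t_1$ with probability tending to
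one. This gives the measurability assertion in (ii) for $\widehat\delta$ and for
the variables $\zeta_n$ defined below.

Apply \eqref{eq:Z} with $a_j=(j-1)\ind(j\le s)$ and
$f(t)=t^{-1}\ind(t>2b_0/n)$. Then $\E Z=\{1+o(1)\}nL\delta_s$ and
$\Var Z\le\sqrt n\,\E Z=o\{(\nu+\E Z)^2\}$. By \eqref{eq:ranks},
$A\ge\{1+o_p(1)\}Z$, so
\begin{equation}
A\ge\{1+o_p(1)\}nL\delta_s+o_p(\nu).
\label{eq:drift}
\end{equation}

Under the assumption of (iii) we have $s<r$, and hence $s/L\to\infty$. Also
$b_1(\eps_r-\eps_s)/r\to\infty$. By \eqref{eq:Z} and \eqref{eq:ranks}, with
probability tending to one at least $b_1(\eps_r-\eps_s)/4$ of the first $b_1$
points have index above $s$. On this event
\begin{equation}
\frac A\nu\ge\frac{sn(\eps_r-\eps_s)}{4\nu}
=\frac s{4L}\,\frac{\eps_r-\eps_s}\tau\to\infty.
\label{eq:Atail}
\end{equation}

\emph{Step 3: the noise for small $r$.}
Here $s=r$ eventually, $\bar N_b\le b/n\le1/\log n$, and $n\{1-o(1)\}$ blocks
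are open. A follower has $N_{B_b,b}\ge j_b-1\ge1$. Hence
\[
S\ge(1-1/\log n)A+M,\qquad
M=\sum_{b\le b_1:\ j_b=1}w_b(N_{B_b,b}-\bar N_b),
\]
with equality under $Q_0$. Given the past, and given that the next observed point
is a leader, its block is uniform among the open blocks. Thus $M$ is a
martingale sum. Its increments are at most $rn/b_0\le\sqrt n=o(\nu)$ in absolute
value. Its conditional variance is
\[
\langle M\rangle=\sum_{b\le b_1:\ j_b=1}w_b^2U_b,
\]
where $U_b$ is the variance of $N_{i,b}$ over the open blocks. Since
$U_b\le2rb/n$, we have $\E M^2=O(rnL)=o(n^{4/3})$. With \eqref{eq:Abig}, this
proves (i).

Now let $\eps_r\le n^{-1/3}$, and let $N_i(t)\le r$ be the observed count in
block $i$. For $t\le1$,
\[
\E\bigl[N_i(t)^2\ind\{N_i(t)\ge2\}\bigr]\le Ct^2+r^2\eps_rt.
\]
By \eqref{eq:dyadic} and \eqref{eq:ranks}, the blocks with two or more points
contribute $o_p(b)$ to $\sum_iN_{i,b}^2$, uniformly for $b_0\le b\le b_1$.
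Therefore $U_b=(b/n)\{1+o_p(1)\}$ uniformly in this range, and the steps
$b\le b_0$ contribute $O_p(n)$ to $\langle M\rangle$. The proportion of followers
among the first $b$ points is $o_p(1)$ uniformly in the same range, so the sum
of $1/b$ over these followers is $o_p(L)$. It follows that
$\langle M\rangle/\nu^2\to1$ in probability, and $\zeta_n=M/\nu\wto N(0,1)$.
Together with \eqref{eq:drift} and \eqref{eq:Atail}, this proves (ii) and (iii).

\emph{Step 4: the noise for large $r$.}
Let $B_b$ now be the block of the $b$th ranked point, and put
\[
S^*=\sum_{a<b\le b_1}w_b\{\ind(B_a=B_b)-1/n\}.
\]
If no block contains $r$ of the first $b_1$ points, then $S=S^*$. Otherwise
$S=\infty$. Under $Q_0$ the latter event has probability at most
$n(e/\log^2n)^r\to0$.

Condition on the pooled points and their partition into clusters. The blocks of
the clusters are then independent and uniform on $\{1,\ldots,n\}$. Let $S'$ be
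the value of $S^*$ after every follower has been given a fresh independent
uniform block. We claim that
\begin{equation}
S^*=(1-1/n)A+S'+o_p(\nu+A).
\label{eq:couple}
\end{equation}
Pairs within a cluster contribute $(1-1/n)A$ to $S^*$. Pairs of leaders
contribute equally to $S^*$ and $S'$. Let $R^*$ and $R'$ be the remaining parts
of $S^*$ and $S'$. Both have conditional mean zero.

Since $w_b$ is nonnegative and nonincreasing, the matrix $(w_{\max(a,b)})$ is
positive semidefinite. Write its entries as $\langle f_a,f_b\rangle$ for vectors
$f_1,\ldots,f_{b_1}$. For a cluster $\mathcal C$, let $f_{\mathcal C}$ be the
vector of its leader, and let $e_{\mathcal C}$ be the sum of the vectors of its
followers among the first $b_1$ points. Put $F=\sum_bf_bf_b^T$ and
$E=\sum_{\mathcal C}e_{\mathcal C}e_{\mathcal C}^T$. With $\|\cdot\|_2$ denoting
the Frobenius norm,
\[
\|F\|_2^2\le2\sum_bbw_b^2=O(n^2L),\qquad
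\tr E=\sum_{b:\,j_b\ge2}w_b(2j_b-3)\le2A.
\]
For independent uniform labels, the coincidence indicators of distinct pairs
are pairwise independent and have variance at most $1/n$. The coefficient of the
pair of clusters $\{\mathcal C,\mathcal C'\}$ in $R^*$ is
\[
\langle f_{\mathcal C},e_{\mathcal C'}\rangle
+\langle e_{\mathcal C},f_{\mathcal C'}\rangle
+\langle e_{\mathcal C},e_{\mathcal C'}\rangle.
\]
The conditional variances therefore satisfy
\[
\Var R^*\le\frac Cn\{\|F\|_2\tr E+(\tr E)^2\},\qquad
\Var R'\le\frac1n\|F\|_2\sum_{b:\,j_b\ge2}\|f_b\|^2.
\]
Both are at most $C(\sqrt L\,A+A^2/n)\le Cn^{-1/2}(\nu+A)^2$, for every
configuration of clusters. This proves \eqref{eq:couple}.

The labels in $S'$ are independent and uniform, so $S'$ is a martingale sum with
conditional variance $\sum_bw_b^2U_b'$. Writing $B'_a$ for these labels,
\[
nU_b'=(b-1)(1-1/n)+2\sum_{a<a'<b}\{\ind(B'_a=B'_{a'})-1/n\}.
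\]
The last term has standard deviation at most $2b/\sqrt n$. Hence the conditional
variance is $\nu^2\{1+o_p(1)\}$. The $b$th increment is $w_b$ times a centered
binomial variable with parameters $b-1$ and $1/n$. The fourth moments of the
increments thus sum to at most
\[
C\sum_bw_b^4(b/n+b^2/n^2)=O(n^3/b_0^2+n^2/b_0)=o(\nu^4).
\]
Therefore $\zeta_n=S'/\nu\wto N(0,1)$. Parts (i)--(iii) follow from
\eqref{eq:couple} together with \eqref{eq:Abig}, \eqref{eq:drift} and
\eqref{eq:Atail}.
\end{proof}

\section{Local asymptotic normality}

\begin{proof}[Proof of Lemma~\ref{lem:lan}]
Write $\Delta=h\Delta_n=O\{(nr)^{-1/2}\}$ and $\beta=h\beta_n=O(\tau)$. The
convergence $\theta_{n,h}\to\theta_0$ follows from Section~\ref{sec:model}. Work
under $P_{n,0}$, in the time $t=T_{\theta_0}(x)$. Let $N_i(t)$ be the observed
count in block $i$, and put $Y_i(t)=\ind\{N_i(t-)<r\}$ and
$dM_i=dN_i-Y_i\,dt$. With $\varphi(t)=T_{\theta_0^\Delta}\{x_{\theta_0}(t)\}$,
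\eqref{eq:yule} shows that the intensity under $P_{n,h}$ is $Y_i\lambda_i$, where
\[
\lambda_i(t)=(1-\beta)\varphi'(t)+\beta N_i(t-)\varphi'(t)/\varphi(t).
\]

Put $t_-=1/(n\log n)$, $t_0=n^{-1/2}L^{-1/4}$ and $t_+=r\log^2n$. Uniformly on
$[t_-,t_+]$, with $u=t/r$,
\begin{equation}
\varphi(t)/t=1+O\{\|\Delta\|G(u)\},\qquad
\varphi'(t)=1+\Delta^Tg(u)+o\{\|\Delta\|G(u)\}.
\label{eq:phi}
\end{equation}
This is trivial if $\Delta=0$. Otherwise $k_0<1/2$, so $\|\Delta\|G(u)\to0$
uniformly on this range. Fix $x=x_{(0,1,k_0)}(u)$ and move $\vartheta$ along the
segment from $(0,1,k_0)$ to $(0,1,k_0)+\Delta$. As long as
$|\log\{T_\vartheta(x)/u\}|\le1$, formula \eqref{eq:D} bounds the derivative of
this logarithm by $C\|\Delta\|G(u)$. Hence $x$ stays in the support and the first
relation holds. By \eqref{eq:D} again,
$g_\vartheta\{T_\vartheta(x)\}=g(u)+o\{G(u)\}$ along the segment. Integrating
this relation gives $\log\varphi'(t)$, and so the second relation.

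By union bounds for Poisson variables, the following hold with probability
tending to one. All observations lie in $[t_-,t_+]$. No block has two points
before $t_0$, or three before $n^{-2/5}$. Finally, $N_i(t)\le(1+t)\log^2n$ for
all $i$ and $t$. On this event
\begin{equation}
\max_i\sup_{t\ge t_0}\beta\{1+N_i(t)/t\}=O(\beta/t_0)=O(L^{-1/4}).
\label{eq:small}
\end{equation}
The levels above $x_{\theta_0}(t_-)$ contribute $O(nt_-)=o(1)$ to the
log-likelihood ratio. On $[t_-,t_0)$, the terms involving $\beta$ contribute
$O_p(n\beta t_0)=o_p(1)$. Thus
\begin{equation}
\log\frac{dP_{n,h}}{dP_{n,0}}
=\sum_i\int_{t_-}^{t_+}\{\log(1+a_i)\,dN_i-a_iY_i\,dt\}+o_p(1),
\label{eq:llr}
\end{equation}
where $a_i=\varphi'-1$ before $t_0$, and $a_i=\lambda_i-1$ afterwards. By
\eqref{eq:phi} and \eqref{eq:small}, uniformly in $i$ and $t$, we have
$a_i=o_p(1)$ and $a_i=a^{(1)}+a_i^{(2)}+o_p(1)\|\Delta\|G(t/r)$, where
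\[
a^{(1)}(t)=\Delta^Tg(t/r),\qquad
a_i^{(2)}(t)=\beta\,\frac{N_i(t-)-t}t\,\ind(t\ge t_0).
\]

Write $\|a\|_n^2=\sum_i\int_{t_-}^{t_+}a_i^2Y_i\,dt$. When $\Delta\ne0$,
\eqref{eq:G} gives $\sup_r\int G^2\psi_r^{1/2}<\infty$. The remainder in $a_i$
therefore has norm $o_p(1)$. Since
$\E|n^{-1}\sum_iY_i(ru)-\psi_r(u)|\le\{\psi_r(u)/n\}^{1/2}$, we also get
\[
\|a^{(1)}\|_n^2=nr\,\Delta^TJ_r\Delta+o_p(1).
\]
The times $t\le r/\log n$ contribute $o_p(1)$ to this quantity.

Next, $\E[\{N_i(t-)-t\}^2Y_i(t)]\le t$, and the ratio of the two sides tends to
one uniformly for $t\le r/\log n$. For constant $r\ge2$, this follows by
considering the event $N_i(t)=1$. For $r\to\infty$, the difference is at most
$(t+3t^2)/(r-t)^2$. The sum of these variables over the blocks has standard
deviation at most $\{n(t+3t^2)\}^{1/2}$, and
\[
\beta^2\int_{t_0}^{t_+}\frac{\{n(t+3t^2)\}^{1/2}}{t^2}\,dt
=O\{\beta^2\sqrt n\,(t_0^{-1/2}+L)\}=o(1).
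\]
Since $\log\{r/(t_0\log n)\}\sim L$, it follows that
\[
\|a^{(2)}\|_n^2=nL\beta^2+o_p(1).
\]
The times $t>r/\log n$ contribute only $O_p(L^{-1}\log\log n)$ here. Splitting
at $r/\log n$ and using the Cauchy--Schwarz inequality shows that the inner
product of $a^{(1)}$ and $a^{(2)}$ is $o_p(1)$. Hence $\|a\|_n^2\to h^2$ in
probability.

The integrands are predictable and uniformly $o_p(1)$. We may therefore truncate
them at a deterministic level tending to zero, changing them only on an event of
vanishing probability. Lenglart's inequality gives
$\sum_i\int a_i^2\,dN_i\to h^2$ in probability, and shows that the martingale
integral of the remainder is $o_p(1)$. A Taylor expansion of \eqref{eq:llr} now
yields
\[
\log\frac{dP_{n,h}}{dP_{n,0}}
=\sum_i\int_{t_-}^{t_+}(a^{(1)}+a_i^{(2)})\,dM_i-\frac{h^2}2+o_p(1).
\]
The sum is linear in $h$, so it equals $hZ_n$. By Rebolledo's theorem,
$Z_n\wto N(0,1)$.
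\end{proof}

\section{The estimator under weak clustering}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We may assume that $\theta_n$ converges. Delete the points of index above $m$ and
write $\eps=\eps_m$. Since $m=n^{o(1)}$, we have $m\eps\to0$. Fix $\bar u$ above
the largest grid point, with $\bar u<1$ if $m\to\infty$. Let $Y_i(t)$ indicate
that block $i$ has fewer than $m$ points before $t$, and put $Y=\sum_iY_i$.

A block has a follower before $m\bar u$ with probability at most
$m\bar u\eps\to0$. Hence $Y(mu)/n\to\psi(u)$ in probability, uniformly on
$(0,\bar u]$. Let $\Pi_i$ count the leaders of block $i$. While $Y>0$, the
Nelson--Aalen sum at time $t$ equals
\[
t+M(t)+R(t),\qquad M(t)=\sum_i\int_0^t\frac{Y_i(v)}{Y(v)}\{d\Pi_i(v)-dv\},
\]
where $R(t)$ is the sum of $1/Y$ over the retained followers up to $t$. By
Rebolledo's theorem, $\mathbb B_n(u)=\sqrt{n/m}\,M(mu)$ converges to a continuous
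Gaussian martingale with variance function $\int_0^u1/\psi$.

We claim that
\begin{equation}
\sup_{t\le m\bar u}|R(t)-\eps t|=o_p(\sqrt{m/n}).
\label{eq:Rt}
\end{equation}
For constant $m$, both terms are $O_p(\eps)=o_p(n^{-1/2})$. Let $m\to\infty$, and
let $H(t)$ count all followers up to $t$. It is a sum of $m-1$ dependent Poisson
processes with rates $n\pi_j$. Doob's inequality, applied to each of them, gives
\[
\E\sup_{t\le m}|H(t)-n\eps t|\le2\sum_{j=2}^m\sqrt{nm\pi_j}
\le2\sqrt{nm}\sqrt{m\eps}=o(\sqrt{nm}).
\]
Put $\kappa=(1-\bar u)/2$. Use a Chernoff bound for the leaders and Markov's
inequality for the followers. They show that a block has at least $(1-\kappa)m$
points by time $m\bar u$ with probability at most $\rho=e^{-m/C}+C\eps$.

A follower of index $j$ is discarded only if the other clusters of its block
have supplied at least $m-j+1$ points. We treat $j-1\le\kappa m$ and
$j-1>\kappa m$ separately. The expected number of discarded followers up to
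$m\bar u$ is then at most
\[
nm\Bigl(\eps\rho+\frac{\delta_m}{\kappa m}\Bigr)=o(\sqrt{nm}).
\]
Finally, $n/Y(m\bar u)-1=O_p(\rho)$. Replacing the weights $1/Y$ by $1/n$
therefore changes $nR$ by $O_p(nm\eps\rho)=o_p(\sqrt{nm})$. This proves
\eqref{eq:Rt}.

Let $\vartheta^*=\theta[m/(1+\eps)]$. We invert the Nelson--Aalen sum, using
\eqref{eq:Rt} and the asymptotic equicontinuity of $\mathbb B_n$, and obtain
\[
T_{\vartheta^*}(\widehat x_l)=u_l-\{\mathbb B_n(u_l)+o_p(1)\}/\sqrt{nm}.
\]
The construction of $\widehat\vartheta$ is location-scale equivariant, so we may
standardize $\vartheta^*$ to $(0,1,k)$. The logarithm of
$\int_{u_1}^{u_2}v^{k-1}dv\big/\int_{u_2}^{u_3}v^{k-1}dv$ has a strictly negative
derivative in $k$. The three-point solution is therefore a smooth function of
$(\widehat x_1,\widehat x_2,\widehat x_3)$, it is $\sqrt{nm}$-consistent, and
$J^K$ is nonsingular. At $\vartheta^*$, the gradient of $T_\vartheta(x)$ at
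$x=x_{\vartheta^*}(u)$ is $\int_0^ug$. Linearizing \eqref{eq:gls} gives
\begin{equation}
\sqrt{nm}\,(\widehat\vartheta-\vartheta^*)
=(J^K)^{-1}\sum_l\frac{\mathbb B_n(u_l)-\mathbb B_n(u_{l-1})}{V_l}
\int_{u_{l-1}}^{u_l}g+o_p(1).
\label{eq:lin}
\end{equation}
This is asymptotically normal with covariance $(J^K)^{-1}$. In the original
units, $\vartheta^*[1/m]=\theta[1/(1+\eps)]$. Part (i) now follows from
\eqref{eq:delta}, with $m$ in place of $r$, because $\eps=o(n^{-1/2})$ and
$\log(2m)/\sqrt{nm}\to0$.

For (ii), note that $M(t_n)=o_p(\sqrt{m/n})$. Conditionally on $A_n$, the process
$M(t)-M(t_n)$, $t\ge t_n$, is still a martingale. All convergences in
probability used above persist under this conditioning, so the same argument
applies.

For (iii), $J^K$ is the Gram matrix of the projection of $g\psi$ on the step
functions of the grid, in $L^2(du/\psi)$ over $\{\psi>0\}$. The grids are nested
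and their step functions are dense. Hence $J^K$ increases to $\int gg^T\psi$,
which is the limit of $J_m$ as $n\to\infty$. All these matrices are continuous in
$k<1/2$, so Dini's theorem makes the convergence in $K$ uniform on $\Theta_0$.
The convergence of $J_m$ is uniform by \eqref{eq:G}.
\end{proof}

\section{Proof of the saturation theorem}
\label{app:saturation}

We use two facts about Poisson processes
\citep[Chapters~12, 18 and~19]{LastPenrose2017}. Let $H$ be a bounded functional,
and let $\mathsf D_tH$ be its increment when the point $t$ is added.

First, if the finite intensity measure is $\Lambda+\eta\Lambda'$, with $\Lambda'$
a signed measure, then $d\E H/d\eta=\int\E\,\mathsf D_tH\,\Lambda'(dt)$.

Second, for a unit-rate process and $f\in L^2(\R_+^3)$, the triple Wiener--It\^o
integral $\mathcal I(f)$ has mean zero and variance at most $6\|f\|_2^2$, and
\[
\E\{H\,\mathcal I(f)\}
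=\int f(\mathbf t)\,\E\,\mathsf D_{t_1}\mathsf D_{t_2}\mathsf D_{t_3}H\,d\mathbf t.
\]

\begin{proof}[Proof of Theorem~\ref{thm:saturation}]
For $\mathbf t=(t_1,t_2,t_3)$, let
\[
f(\mathbf t)=t_1^{-2}\,\ind(t_1<t_2<2t_1<t_3<3t_1).
\]
Under $f(\mathbf t)\,d\mathbf t$, the three coordinates have constant intensities
$\rho_1=1$, $\rho_2=\log2$ and $\rho_3=\log(3/2)$. For each nonempty
$\mathcal S\subset\{1,2,3\}$, take an independent Poisson process of triples with
intensity $\{1+(-1)^{3-|\mathcal S|}\eta\}f$. Each of its triples produces the
cluster $\{t_a:a\in\mathcal S\}$. Add an independent unit-rate Poisson process
$\Pi$ of one-point clusters.

The intensity measure of the clusters is homogeneous of degree one under
dilations. It is therefore the product of a constant intensity $a_\eta$ for the
leader and a cluster law $Q_\eta^*$ for the ratios. Here
\[
a_\eta=1+\sum_{\mathcal S}\{1+(-1)^{3-|\mathcal S|}\eta\}\rho_{\min\mathcal S}
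=a_0+\eta\log(3/2).
\]
Map each point $t$ to $x_{\theta_0}(a_0t)$. The result is a block with parameter
$\theta_\eta=\theta_0[a_0/a_\eta]$ and cluster law $Q_\eta^*$. Its return level
$x_{\theta_0}(ya_0/a_\eta)$ has a positive derivative in $\eta$.

Let $0\le H\le1$ be a function of the points of $n$ independent blocks in a
bounded window $(0,R]$, with $R>1$. We differentiate $\E_\eta H$ and consider the
contribution of block $i$.

The triples with $t_1\le1$ form seven Poisson processes of total mass $1\pm\eta$.
They contribute $\E_\eta(HU_i)$, where $U_i$ is their score. This score has mean
zero and variance $4/(1+\eta)+3/(1-\eta)\le10$.

For the triples with $1<t_1\le R$, the alternating sum over $\mathcal S$ of the
increments of $H$ is $\mathsf D_{t_1}\mathsf D_{t_2}\mathsf D_{t_3}H$. Since $H$
depends only on the superposition, the added points may be regarded as points of
the process $\Pi$ of block $i$. Conditioning on everything else, these triples
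contribute $\E_\eta\{H\,\mathcal I_i(f_R)\}$. Here $f_R=f\,\ind(1<t_1\le R)$ and
$\mathcal I_i$ is the integral with respect to that process. We have
\[
\|f_R\|_2^2\le\int_1^\infty t^{-4}\,t^2\,dt=1.
\]

The variables $U_i$ and $\mathcal I_i(f_R)$, $i\le n$, are independent and
centered. The Cauchy--Schwarz inequality gives
$|d\E_\eta H/d\eta|\le\sqrt{16n}$. This bound does not depend on $R$. The total
variation bound therefore holds for the complete point processes, and hence for
every $r\le\infty$.

At $\eta=1/(8\sqrt n)$ the distance is at most $1/2$. The two return levels
differ by more than $2a/\sqrt n$ for some fixed $a>0$. The two error
probabilities of any estimator then sum to at least $1/2$, which proves the last
assertion.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andersen et~al.(1993)]{ABGK1993}
Andersen PK, Borgan \O, Gill RD, Keiding N (1993) Statistical Models Based on
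Counting Processes. Springer, New York

\bibitem[Bader et~al.(2017)]{Bader2017}
Bader B, Yan J, Zhang X (2017) Automated selection of $r$ for the $r$ largest
order statistics approach with adjustment for sequential testing. Stat Comput
27:1435--1451

\bibitem[Bai and Hsing(2005)]{BaiHsing2005}
Bai Z, Hsing T (2005) The broken sample problem. Probab Theory Relat Fields
131:528--552

\bibitem[Belzile and Davison(2026)]{BelzileDavison2026}
Belzile LR, Davison AC (2026) How long should a block be? arXiv:2605.12760

\bibitem[B\"ucher and Haufs(2026)]{BucherHaufs2026}
B\"ucher A, Haufs E (2026) Extreme value analysis based on blockwise top-two
order statistics. arXiv:2502.15036

\bibitem[B\"ucher and Jennessen(2022)]{BucherJennessen2022}
B\"ucher A, Jennessen T (2022) Statistical analysis for stationary time series at
extreme levels: new estimators for the limiting cluster size distribution. Stoch
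Process Appl 149:75--106

\bibitem[Davies(1977)]{Davies1977}
Davies RB (1977) Testing the hypothesis that a point process is Poisson. Adv Appl
Probab 9:724--746

\bibitem[Hall and Heyde(1980)]{HallHeyde1980}
Hall P, Heyde CC (1980) Martingale Limit Theory and Its Application. Academic
Press, New York

\bibitem[Hsing(1987)]{Hsing1987}
Hsing T (1987) On the characterization of certain point processes. Stoch Process
Appl 26:297--316

\bibitem[Hsing(1988)]{Hsing1988}
Hsing T (1988) On the extreme order statistics for a stationary sequence. Stoch
Process Appl 29:155--169

\bibitem[Jiao et~al.(2025)]{Jiao2025}
Jiao S, Wu Y, Xu J (2025) The broken sample problem revisited: proof of a
conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619

\bibitem[Last and Penrose(2017)]{LastPenrose2017}
Last G, Penrose M (2017) Lectures on the Poisson Process. Cambridge University
Press, Cambridge

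\bibitem[Leeb and P\"otscher(2005)]{LeebPotscher2005}
Leeb H, P\"otscher BM (2005) Model selection and inference: facts and fiction.
Econom Theory 21:21--59

\bibitem[Li(1989)]{Li1989}
Li KC (1989) Honest confidence regions for nonparametric regression. Ann Stat
17:1001--1008

\bibitem[Mori(1977)]{Mori1977}
Mori T (1977) Limit distributions of two-dimensional point processes generated by
strong-mixing sequences. Yokohama Math J 25:155--168

\bibitem[Park et~al.(2026)]{Park2026}
Park J, Shin Y, Park JS (2026) Strong consistency and asymptotic normality of the
maximum likelihood estimator in $r$-largest generalized extreme-value models.
arXiv preprint, October 2026

\bibitem[Pickands(1975)]{Pickands1975}
Pickands J (1975) Statistical inference using extreme order statistics. Ann Stat
3:119--131

\bibitem[Robert(2009)]{Robert2009}
Robert CY (2009) Inference for the limiting cluster size distribution of extreme
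values. Ann Stat 37:271--310

\bibitem[Scholz and Stephens(1987)]{ScholzStephens1987}
Scholz FW, Stephens MA (1987) $K$-sample Anderson--Darling tests. J Am Stat Assoc
82:918--924

\bibitem[Simon(1955)]{Simon1955}
Simon HA (1955) On a class of skew distribution functions. Biometrika 42:425--440

\bibitem[Smith(1985)]{Smith1985}
Smith RL (1985) Maximum likelihood estimation in a class of nonregular cases.
Biometrika 72:67--90

\bibitem[Smith(1986)]{Smith1986}
Smith RL (1986) Extreme value theory based on the $r$ largest annual events.
J Hydrol 86:27--43

\bibitem[Tawn(1988a)]{Tawn1988a}
Tawn JA (1988a) An extreme-value theory model for dependent observations.
J Hydrol 101:227--250

\bibitem[Tawn(1988b)]{Tawn1988b}
Tawn JA (1988b) Bivariate extreme value theory: models and estimation. Biometrika
75:397--415

\bibitem[van~der Vaart(1998)]{vdV1998}
van der Vaart AW (1998) Asymptotic Statistics. Cambridge University Press,
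Cambridge

\bibitem[Weissman(1978)]{Weissman1978}
Weissman I (1978) Estimation of parameters and large quantiles based on the $k$
largest observations. J Am Stat Assoc 73:812--815

\bibitem[Welsch(1972)]{Welsch1972}
Welsch RE (1972) Limit laws for extreme order statistics from strong-mixing
processes. Ann Math Stat 43:439--446

\bibitem[Yule(1925)]{Yule1925}
Yule GU (1925) A mathematical theory of evolution, based on the conclusions of
Dr.~J.~C. Willis, F.R.S. Philos Trans R Soc Lond B 213:21--87

\end{thebibliography}

\end{document}
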